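# Limits of Global Flat Minima Selection in Federated Learning: Tight Linear Stability Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGF (Lee & Yoon, 2024) seeks globally flat minima by interpolating local and global models and perturbing along the previous global update. We ask how far these ideas can go when minima are selected by mean-square stability, in the quadratic model of a minimum shared by all clients. Our measure is the *stability gap*: the global sharpness of the sharpest stable minimum divided by that of the flattest unstable one. With $S$ of $N$ clients sampled per round, we determine the optimal gap over all linear time-invariant rules whose clients are stateless and upload one vector. Without server memory it is $\Theta(N/S)$. With an effective memory of $m\ge1$ rounds it is $\Theta(1+\sqrt{N/(Sm)})$. An unnormalized form of FedGF attains the order $\sqrt{N/S}$, and no rule in the class with the same memory improves on it by more than a constant factor. The hard examples have non-commuting client Hessians, and we show that this is necessary.

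## 1. Introduction

Federated learning (FL) trains a shared model from the updates of clients that keep their data private (McMahan et al., 2017). Since flat minima often generalize well, many FL methods run sharpness-aware minimization (SAM; Foret et al., 2021) on each client (Qu et al., 2022; Caldarola et al., 2022).

Lee & Yoon (2024) pointed out that local and global flatness can differ widely under heterogeneity. Their method, FedGF, gives each client one more piece of global information, the previous global update. Their bound on this *flatness discrepancy* vanishes as the perturbation radius shrinks. It leaves open how much the extra vector reveals about global flatness, and whether a different local procedure could make better use of it.

We therefore ask: *"How accurately can federated training tell a globally flat minimum from a globally sharp one?"* We study this through linear stability, under which an algorithm can remain at some minima and is repelled by others. For linear rules with stateless clients, the answer is *"Up to a factor set by the participation rate and the memory of the server."*

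In this paper, we prove that memoryless rules in this class must misorder minima whose sharpness differs by a factor of order $N/S$. One stored update reduces this factor to its square root. Our main result is the matching lower bound, which holds for every memory length and every linear local procedure. We also analyze FedGF's interpolation in isolation. For an even number of local steps, increasing its coefficient admits sharper minima until the coefficient equals one.

## 2. Preliminaries and Motivations

### 2.1. Preliminaries of FL

**Notations:** There are $N\ge2$ clients with losses $F_i$, and $F=\frac1N\sum_iF_i$. A bar denotes an average over all clients. Round $r$ uses a set $\mathcal S^r$ of $S$ clients. We write
$$\nu=\frac NS,\qquad q=\frac SN,\qquad \beta=\frac{\nu-1}{N-1}.$$

**Training:** Each sampled client starts from $w^r$, takes $K$ steps of size $\eta_l$, and uploads $\Delta_i^r=w^r-w^r_{i,K}$. The server subtracts the average upload from $w^r$.

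### 2.2. Preliminaries of Global Flatness Searching: FedGF

For a coefficient $c\in[0,1]$, FedGF evaluates each local gradient at
$$c\,(w^r+\delta^r)+(1-c)(w^r_{i,k}+\delta^r_{i,k}).$$
Here $\delta^r$ points along $w^{r-1}-w^r$, and $\delta^r_{i,k}$ points along the local gradient. In the original method both have length $\rho$. In the *unnormalized* form they are fixed multiples of these vectors, a common simplification in the theory of SAM (Andriushchenko & Flammarion, 2022). We keep $c$ fixed throughout.

### 2.3. Motivations: Stability Gap

Near a minimum shared by all clients, placed at the origin, we model the losses by $F_i(w)=\frac12w^\top H_iw$ with $H_i\succeq0$. We identify a *minimum* with the tuple $(H_1,\dots,H_N)$, in any dimension. Its *global sharpness* is $\lambda=\lambda_{\max}(\bar H)$. It is *stable* for an algorithm if the server's state stays bounded in mean square from every initial state.

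**Definition 1.** *The thresholds and the stability gap of an algorithm are*
$$\lambda_-=\inf_{\text{unstable minima}}\lambda,\qquad \lambda_+=\sup_{\text{stable minima}}\lambda,\qquad \Gamma=\frac{\lambda_+}{\lambda_-},$$
*with $\Gamma=\infty$ if $\lambda_-=0$ or $\lambda_+=\infty$.*

Always $\Gamma\ge1$. When $\Gamma=1$, global sharpness alone decides stability away from the threshold.

For example, let $H_i=hu_iu_i^\top$ with unit vectors $u_i$. Equal vectors give $\lambda=h$, and orthogonal vectors give $\lambda=h/N$. For FedAvg with even $K$, both minima are stable exactly when $h\le2/\eta_l$. FedAvg thus reacts to local sharpness and misses a factor of $N$ in global sharpness. The stability gap is a dynamical counterpart of the flatness discrepancy.

## 3. Related Work

### 3.1. Flat Minima Searching in FL

FedLESAM (Fan et al., 2024) also perturbs along a difference of global models. FedNSAM (Liu et al., 2026) and FedVSSAM (Xiao et al., 2026) use averaged global directions. These works prove convergence guarantees and upper bounds on local–global mismatch for particular algorithms. Khandelwal et al. (2026) measure the sharpness at which federated training equilibrates. Charles & Konečný (2021) and Wang (2026) treat local training as a function of the client Hessian to study its bias. We adopt that viewpoint for a different question.

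### 3.2. Stability of Minima

**In centralized learning:** Wu et al. (2018) proposed mean-square stability as a mechanism of minima selection. Mulayoff & Michaeli (2024) found the exact criterion for minibatch SGD. Related analyses cover delayed gradients (Giladi et al., 2020), SAM (Deng & Pang, 2026), and SGD with linear memory (Yarotsky & Velikanov, 2025). We know of no earlier lower bound on how closely stability can track global sharpness across a class of federated algorithms.

**In control theory:** We use two classical tools: the frequency-domain test for multiplicative noise (Willems & Blankenship, 1971), and the Takenaka–Malmquist basis (see Ninness & Gustafsson, 1997).

## 4. Proposed Method: Linear FedGF with Memory

### 4.1. Training Process

We take $c=1$, drop the normalization, and average the past global updates. With $\eta=K\eta_l$, $\kappa\ge0$ and $\mu\in[0,1)$, a round is
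$$w^{r+1}=w^r-\frac\eta S\sum_{i\in\mathcal S^r}\nabla F_i(w^r+\kappa v^r),\qquad v^{r+1}=\mu v^r+(1-\mu)(w^r-w^{r+1}).\tag{1}$$
We use the parameters
$$m=\frac{1+\mu}{1-\mu},\qquad \theta=2\kappa-m.$$

### 4.2. Comparison to the Existing Methods

For $\mu=0$, Eq. (1) is unnormalized FedGF at $c=1$. For $\kappa=0$, it is minibatch SGD over clients. Averaged perturbations already appear in FedNSAM and FedVSSAM. Our contribution here is to compute the exact thresholds and to identify a value of $\kappa$ that makes the gap optimal in order.

## 5. Theoretical Analysis

We work under the following assumptions.

**Assumption 1.** *(Shared minimum) $F_i(w)=\frac12w^\top H_iw$ with $H_i\succeq0$, and local gradients are exact.*

**Assumption 2.** *(Participation) The sets $\mathcal S^r$ are independent uniform $S$-subsets of the clients.*

**Assumption 3.** *(Linear rule) The server holds vectors $x_1,\dots,x_n$. Uploads and updates have the form*
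$$\Delta_i^r=\sum_{k=1}^n\phi_k(H_i)x_k^r,\qquad x_j^{r+1}=\sum_{k=1}^nA_{jk}x_k^r-\frac{b_j}S\sum_{i\in\mathcal S^r}\Delta_i^r.$$
*The function $\phi:[0,\infty)\to\mathbb R^n$ is continuous, with $\phi(0)=0$. The real matrix $A$ has a simple eigenvalue $1$, whose left eigenvector is not orthogonal to $b$. Its other eigenvalues $\mu_1,\dots,\mu_{n-1}$ lie in the open unit disc.*

The eigenvalue $1$ carries the model, which uploads can move permanently. The other modes hold information that fades. We define the *memory* of the rule as
$$\sum_{k=1}^{n-1}\frac{1+|\mu_k|}{1-|\mu_k|}.$$
Storing the last $m$ updates gives memory $m$, as does Eq. (1). FedAvg, FedProx and unnormalized FedSAM have memory $0$. Unnormalized FedGF has memory $1$ for every fixed $c$.

A rule may be tuned to $N$ and $S$. Since $\phi$ is arbitrary, the amount of local computation is unrestricted.

### 5.1. Stability Analysis of Linear FedGF

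**Theorem 1.** *Under Assumptions 1 and 2, Eq. (1) with $\theta\ge0$ has*
$$\lambda_+=\frac2{\eta(1+\theta)},\qquad \lambda_-=\frac{2t_*}\eta,$$
*where $t_*$ is the positive solution of*
$$(\nu+\theta)t+\frac{(\nu-1)\theta^2t^2}{m+\theta t}=1.\tag{2}$$
*The choice $\theta=\sqrt{\nu m}$ gives $\Gamma\le1+2\sqrt{\nu/m}$. Without the perturbation, $\lambda_+=2/\eta$, $\lambda_-=2/(\nu\eta)$ and $\Gamma=\nu$.*

The last sentence concerns minibatch SGD and is included for comparison.

**Remark 1.** ***(The gain needs no change of step size)*** Let $m\le\nu$ and $\theta=\sqrt{\nu m}$. At the same $\eta$, the perturbation divides $\lambda_+$ by $1+\sqrt{\nu m}$, while it divides $\lambda_-$ by at most $3$.

### 5.2. Lower Bounds on the Stability Gap

**Theorem 2.** *Under Assumptions 1–3, if $S\le N/8$, every rule with memory $0$ has*
$$\Gamma\ge\frac{N-11}S.$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, if $m\ge1$ and $N\ge CSm$, every rule with memory at most $m$ has*
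$$\Gamma\ge\frac1{50}\sqrt{\frac N{Sm}}.$$

**Remark 2.** ***(The optimal gap)*** Since $\Gamma\ge1$, Theorems 1–3 determine the best gap under Assumptions 1–3 for all $N$ and $S$:
$$\inf_{\text{memory}\,\le\, m}\Gamma=\begin{cases}\Theta(N/S),&m=0,\\ \Theta\big(1+\sqrt{N/(Sm)}\big),&m\ge1.\end{cases}$$
FedGF's extra vector is worth a square root and no more. A constant gap requires a memory of order $N/S$, which is the mean time between two visits of one client.

Linear algorithms are often analyzed one eigendirection at a time. Such examples cannot prove Theorem 3.

**Proposition 1.** *Let $S=1$ and $\zeta\in(0,1)$. Under Assumptions 1 and 2, there is a linear rule with memory $1$ for which every minimum with commuting Hessians is stable if $\lambda\le1-\zeta$ and unstable if $\lambda\ge1+\zeta$.*

**Remark 3.** ***(Weak alignment is the obstacle)*** In our hard examples, clients are sharp along nearly orthogonal directions that share a small common component. These components add up in $\bar H$, but they couple the clients too weakly to destabilize training.

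### 5.3. Analysis of the Interpolation

We now remove both perturbations to isolate the effect of $c<1$. Put $s=1/(1-c)$. Each local step multiplies the interpolated point by $I-\eta_lH_i/s$. Hence FedGF becomes the memoryless rule with $b=1$ and
$$\phi(h)=s\big[1-(1-\eta_lh/s)^K\big].\tag{3}$$

**Theorem 4.** *Under Assumptions 1 and 2, the rule in Eq. (3) satisfies the following.*

*(a) If $K$ is even, then $\lambda_+=2s/\eta_l$ and $\Gamma\ge N$, for every $S$.*

*(b) If $K\ge3$ is odd and $S=N$, then*
$$\lambda_+=\max\big\{h\min(1,2/\phi(h)):\ 0<\phi(h)\le2N\big\}.$$

*(c) Let $K$ be odd, $S\le N/2$, and $s_*=1+\sqrt{1+(N-1)/\beta}$. Then*
$$\lambda_+\ge\frac s{N\eta_l}\ \ \text{if }s\le s_*,\qquad \lambda_+\le\frac s{K\eta_l}\ln\frac s{s-s_*}\ \ \text{if }s>s_*.$$
*Moreover, $\lambda_+\ge1/\eta_l$ whenever $2\nu s^2\le(N-1)^2$.*

**Remark 4.** ***(The coefficient must be close to one)*** At $c=1$ we have $\lambda_+=2/(K\eta_l)$. For odd $K$ and $S\le N/2$, this $1/K$ decay survives exactly when $c>1-1/s_*$, where $s_*$ has order $\sqrt{NS}$. For even $K$ it survives for no $c<1$.

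The rule in Eq. (3) also governs boundedness of the original method. Let $M$ be its random one-round matrix, and let $\mathcal L(Y)=\mathbb E[MYM]$ act on symmetric matrices.

**Proposition 2.** *Under Assumptions 1 and 2, let $\bar H\succ0$ and fix $c<1$ and $\rho$. If $\mathcal L$ has spectral radius below $1$, normalized FedGF is bounded in mean square from every start. If the radius exceeds $1$, it is unbounded from some start.*

All proofs are given in Appendix A.

## 6. Numerical Evaluation

Table 1 evaluates our formulas at the sizes used by Lee & Yoon (2024). No training experiments were run.

Table 1: Stability gap $\Gamma$ for $N=100$ and $K=8$

| Rule | $S=5$ | $S=10$ | $S=20$ |
|---|---|---|---|
| Any $c<1$, no perturbation | $\ge100$ | $\ge100$ | $\ge100$ |
| $c=1$, no perturbation | 20 | 10 | 5 |
| Any memoryless linear rule (Theorem 2) | $\ge17.8$ | $\ge8.9$ | not covered |
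| Eq. (1), $m=1$, $\theta=\sqrt\nu$ | 6.26 | 4.21 | 2.79 |
| Eq. (1), $m=\theta=\nu$ | 2.28 | 2.15 | 1.93 |

For $S=5$ and $S=10$, one stored update already beats every memoryless linear rule. For odd $K$, the critical coefficients $1-1/s_*$ are $0.958$, $0.971$ and $0.980$. Theorem 3 is asymptotic and gives no useful number at $N=100$.

## 7. Conclusion

For linear rules with stateless clients at a shared quadratic minimum, we determined up to constants how closely mean-square stability can follow global sharpness. Unnormalized FedGF, suitably tuned, is optimal for its memory, and any larger improvement requires a longer memory. The results do not cover client-side state or FedGF's adaptive choice of $c$. They also do not cover the slow drift that normalized perturbations can cause along a manifold of minima.

## A. Proofs

### A.1. Tools

Let $Z_{\mathcal S}$ be the average of symmetric matrices $Z_i$ over the sampled clients. Sampling without replacement gives, for any fixed $V$,
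$$\mathbb E[Z_{\mathcal S}VZ_{\mathcal S}]=(1-\beta)\bar ZV\bar Z+\frac\beta N\sum_iZ_iVZ_i.\tag{4}$$

For a function of $z$, $\|\cdot\|$ denotes the $L^2$ norm on the unit circle with total measure one. If a rational function $\sum_{k\ge1}T_kz^{-k}$ has square-summable coefficients, it has no poles in $|z|\ge1$, and its squared norm is $\sum_k|T_k|^2$.

A monic real quadratic $D$ has both roots in the open unit disc exactly when $D(1)>0$, $D(-1)>0$ and $D(0)<1$. In that case, for real $Q$ of degree at most one, the standard variance formula for a second-order recursion reads
$$\Big\|\frac QD\Big\|^2=\frac1{2(1-D(0))}\Big[\frac{Q(1)^2}{D(1)}+\frac{Q(-1)^2}{D(-1)}\Big].\tag{5}$$

**Lemma 1.** *Let $x^{r+1}=A_0x^r+B_0\xi^r$ and $y^r=C_0x^r$, where the $\xi^r$ are square-integrable martingale differences. Put $T_k=C_0A_0^{k-1}B_0$.*

*(a) Suppose that $A_0$ has bounded powers, $\sum_r\|C_0A_0^r\|^2<\infty$, and $\mathbb E\|\xi^r\|^2$ is at most a constant times $\mathbb E\|y^r\|^2$. Suppose also that, for some $\vartheta<1$ and all $r$,*
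$$\sum_k\mathbb E\|T_k\xi^r\|^2\le\vartheta\,\mathbb E\|y^r\|^2.$$
*Then $x^r$ is bounded in mean square.*

*(b) Suppose that $y^r$ is scalar and $\xi^r=\epsilon_ry^r$, where the $\epsilon_r$ are i.i.d. with mean zero and variance $\sigma^2>0$. If the system is stable, then $\sigma^2\sum_kT_k^2\le1$.*

*Proof.* Orthogonality of martingale differences gives
$$E_r:=\mathbb E\|y^r\|^2=\|C_0A_0^rx^0\|^2+\sum_{k=1}^r\mathbb E\|T_k\xi^{r-k}\|^2.$$

(a) Summing over $r\le R$ bounds $(1-\vartheta)\sum_{r\le R}E_r$ uniformly in $R$. Hence $\sum_r\mathbb E\|\xi^r\|^2<\infty$. The same orthogonal expansion of $x^r$ proves the claim.

(b) Take $x^0=B_0$, so that $E_r=T_{r+1}^2+\sigma^2\sum_{k=1}^rT_k^2E_{r-k}$. If the claim fails, then $\sigma^2\sum_kT_k^2t^k>1$ for some $t\in(0,1)$. The sum $\sum_rE_rt^r$ is positive, and it is finite by stability. The recursion shows that it exceeds itself, a contradiction. ∎

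### A.2. Proof of Theorem 1

All $H_i$ vanish on $\ker\bar H$, where the state stays bounded. We may therefore assume $\bar H\succ0$.

Multiply $w$ and $v$ by $\bar H^{1/2}$, and put $y=w+\kappa v$ in the new coordinates. The average upload becomes $\eta\bar H(y+\xi)$, where
$$\xi=(Z_{\mathcal S}-I)y,\qquad Z_i=\bar H^{-1/2}H_i\bar H^{-1/2}.$$
Since $\bar Z=I$ and $0\preceq Z_i\preceq NI$, Eq. (4) gives
$$\mathbb E\big[\|\xi\|^2\mid y\big]\le\beta(N-1)\|y\|^2=(\nu-1)\|y\|^2.\tag{6}$$
Equality holds in dimension one when a single client has nonzero curvature.

Consider an eigendirection of $\bar H$ with eigenvalue $2t/\eta$. The transfer function from $\xi$ to $y$ is $-Q/D$, with
$$Q(z)=2t\big[z-\mu-\kappa(1-\mu)(z-1)\big],\qquad D(z)=(z-1)(z-\mu)+Q(z).$$
Here $D$ is the characteristic polynomial of the mean dynamics. Substitution gives
$$Q(1)=D(1)=2(1-\mu)t,\qquad Q(-1)=2(1-\mu)\theta t,$$
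$$D(-1)=2(1-\mu)(m+\theta t),\qquad 1-D(0)=(1-\mu)\big(1-(1+\theta)t\big).$$
Thus the mean converges if $(1+\theta)t<1$, and it diverges from some start if $(1+\theta)t>1$. Identical clients produce no noise, so $\lambda_+=2/(\eta(1+\theta))$.

For $(1+\theta)t<1$, Eq. (5) gives
$$\|Q/D\|^2=\frac{t+\theta^2t^2/(m+\theta t)}{1-(1+\theta)t},$$
which increases with $t$. If $\nu>1$, it equals $1/(\nu-1)$ at $t_*$. By Lemma 1(a) and Eq. (6), every minimum with $\lambda<2t_*/\eta$ is stable. By Lemma 1(b), the single-client minimum is unstable above this value. If $\nu=1$, there is no noise and $t_*=1/(1+\theta)$.

The left side of Eq. (2) is at most $1$ at $t=(\nu+\theta+\theta\sqrt{\nu/m})^{-1}$. For $\theta=\sqrt{\nu m}$, this gives $1/t_*\le2\nu+\theta$. Therefore
$$\Gamma\le\frac{2\nu+\theta}{1+\theta}\le1+2\sqrt{\nu/m}.$$

Without the perturbation, the transfer function is $-2t/(z-1+2t)$, with squared norm $t/(1-t)$. The same argument gives the stated thresholds. ∎

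### A.3. Proof of Theorem 2

For a memoryless rule we absorb $b$ into $\phi$. A round then multiplies $w$ by $M=I-\frac1S\sum_{i\in\mathcal S}\phi(H_i)$.

**Lemma 2.** *Let $S<N$ and $\phi(h)=s>2$, and suppose that $\tau:=\nu s^2/(N-1)^2<1$. Then some stable minimum has*
$$\lambda\ge\frac{ha}s,\qquad\text{where}\quad a=\frac2{1+\tau/(S(1-\tau))}.$$

*Proof.* Fix a unit vector $e_0\in\mathbb R^N$, and let $\Pi$ project onto $e_0^\perp$. Let $e_1,\dots,e_N$ be the unit vertices of a regular simplex in $e_0^\perp$. Then $\sum_ie_i=0$ and $\frac1N\sum_ie_ie_i^\top=\Pi/(N-1)$.

By continuity, choose $h_1$ with $\phi(h_1)=1$. Put $p=a/s$ and
$$u_i=\sqrt p\,e_0+\sqrt{1-p}\,e_i,\qquad H_i=hu_iu_i^\top+h_1(\Pi-e_ie_i^\top).$$
Then $\lambda\ge e_0^\top\bar He_0=hp$. The two terms of $H_i$ have orthogonal ranges, so
$$I-\phi(H_i)=(1-a)e_0e_0^\top-\chi(e_0e_i^\top+e_ie_0^\top)-\psi e_ie_i^\top,$$
where $\chi^2=s^2p(1-p)\le sa$ and $|\psi|=|s-a-1|\le s$.

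Let $V=e_0e_0^\top+\omega\Pi$ with $\omega=(2-a)/(\beta s)>0$. By Eq. (4),
$$\mathbb E[MVM]=\big[(1-a)^2+\beta\omega\chi^2\big]e_0e_0^\top+\Big[\frac{\beta\chi^2}{N-1}+\omega\psi^2\frac{\beta(N-2)+1}{(N-1)^2}\Big]\Pi.$$
The first bracket is at most $(1-a)^2+a(2-a)=1$. Since $\beta\le1/S$ and $\beta(N-1)+1=\nu$, the second is at most
$$\omega\Big[\frac{\tau a}{S(2-a)}+\tau\Big]=\omega.$$
Thus $\mathbb E[w^\top Vw]$ never increases, and the minimum is stable. ∎

To prove the theorem, we may assume $0<\lambda_-<\infty$. In dimension one, give one client curvature $h$ and all others curvature zero. Then $\lambda=h/N$ and
$$\mathbb EM^2=1-q+q(1-\phi(h)/S)^2.\tag{7}$$
Hence $0\le\phi(h)\le2S$ for $h<h_0:=N\lambda_-$. By continuity, $s:=\phi(h_0)\in[0,2S]$.

If $s\le2$, identical clients with curvature $h_0$ form a stable minimum, so $\Gamma\ge N$.

Otherwise $S\ge2$ and $N\ge16$, so
$$\tau\le\frac{4SN}{(N-1)^2}\le\frac{4.56\,S}N\le0.57,\qquad \frac\tau{S(1-\tau)}\le\frac{11}N.$$
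Lemma 2 gives $\lambda_+\ge(h_0/S)(1-11/N)=\lambda_-(N-11)/S$. ∎

### A.4. Proof of Theorem 3

We first use the stability of flat minima to bound a client's response. We then build a sharp minimum that such responses cannot destabilize.

Assume $0<\lambda_-<\infty$ and put $\varepsilon=\sqrt{qm}$. Below, $o(1)$ denotes a quantity bounded by a function of $\varepsilon$ alone that tends to zero with $\varepsilon$. The constant $C$ is chosen so that $\varepsilon$ is small enough. Note that $1/N\le q\le\varepsilon^2$.

**Step 1: The response of a client.** Write
$$G_h(z)=\frac1S\phi(h)^\top(zI-A)^{-1}b=\frac{g(h)}{z-1}+R_h(z).$$
The residue $g$ is real and continuous in $h$, with $g(0)=0$. The remainder $R_h$ vanishes at infinity and has denominator $\prod_k(z-\mu_k)$. It therefore lies in the span of the Takenaka–Malmquist functions
$$f_k(z)=\frac{\sqrt{1-|\mu_k|^2}}{z-\mu_k}\prod_{j<k}\frac{1-\mu_j^*z}{z-\mu_j},$$
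which are orthonormal on the circle. Here $*$ denotes complex conjugation. For $|z|\ge1$ we have $|f_k(z)|^2\le(1+|\mu_k|)/(1-|\mu_k|)$. Cauchy–Schwarz then gives
$$|R_h(z)|\le\sqrt m\,\|R_h\|\qquad(|z|\ge1).\tag{8}$$

For $\alpha\ge0$, put $J_\alpha(z)=1+\alpha/(z-1)$. For $|z|\ge1$ and $z\ne1$, we have $\operatorname{Re}\frac1{z-1}\ge-\frac12$, so $|J_\alpha(z)|\ge1-\alpha/2$. We claim that, if $\alpha>0$ and $\alpha m=o(1)$, then
$$\|G_h/J_\alpha\|^2=(1+o(1))\Big(\frac{g(h)^2}{2\alpha}+\|R_h\|^2\Big).\tag{9}$$

To see this, let $f=1/(z-1+\alpha)$. Then
$$G_h/J_\alpha=g(h)f+R_h-\alpha fR_h,\qquad \|f\|^2=\frac1{\alpha(2-\alpha)}.$$
By Eq. (8), $\|\alpha fR_h\|\le\sqrt{\alpha m}\,\|R_h\|$. Also,
$$|\langle R_h,f\rangle|=\frac{|R_h(1/(1-\alpha))|}{1-\alpha}=O(\sqrt{\alpha m})\,\|R_h\|\,\|f\|.$$
These estimates prove Eq. (9). It also holds when $\alpha=g(h)=0$, with the first term omitted.

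**Step 2: Flat minima bound the response.** Put $h_0=N\lambda_-/25$ and $\delta=24q$. We show that every $h\le h_0$ satisfies
$$0\le g(h)\le2+o(1),\qquad \|R_h\|^2\le\frac{1+o(1)}{24q}.\tag{10}$$
We drop $h$ from the notation in this step.

In dimension one, give 24 clients curvature $h$ and the rest curvature zero. Then $\lambda<\lambda_-$, so this minimum is stable. The number of these clients in a round has mean $\delta$ and variance
$$\sigma^2=\delta(1-q)\frac{N-24}{N-1}=(1-o(1))\delta.$$
Lemma 1(b), with output $\phi(h)^\top x/S$, gives
$$\sigma^2\Big\|\frac G{1+\delta G}\Big\|^2\le1.\tag{11}$$
In particular, $T=\delta G/(1+\delta G)$ has no poles in $|z|\ge1$, and $\|T\|^2\le2\delta$. If $g<0$, then $1+\delta G$ has a real zero in $(1,\infty)$, which is a pole of $T$. Hence $g\ge0$.

Let $E$ be the subset of the circle where $|T|\le1/2$. Its complement has measure at most $8\delta$. On $E$ we have $|\delta G|\le2|T|\le1$.

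Let $U$ be the arc of measure $10\delta$ centered at $1$. There is a point $z\ne1$ in $E\cap U$, and it satisfies $|z-1|\le10\pi\delta$. Evaluating $G$ there and using Eq. (8) gives
$$g\le10\pi\big(1+\delta\sqrt m\,\|R\|\big).$$

Outside $U$, the integral of $|z-1|^{-2}$ is $\cot(5\pi\delta)/(2\pi)\le1/(10\pi^2\delta)$. The complement of $E\setminus U$ has measure at most $18\delta$. Using Eq. (8) again,
$$\sqrt{1-18m\delta}\,\|R\|\le\|R\|_{L^2(E\setminus U)}\le\frac{2\|T\|}\delta+\frac g{\pi\sqrt{10\delta}}\le\frac6{\sqrt\delta}+\sqrt{10m\delta}\,\|R\|.$$
Since $m\delta=24\varepsilon^2$, we conclude that $\|R\|=O(\delta^{-1/2})$ and $g=O(1)$.

By Eq. (8), $\delta R=o(1)$ uniformly on the circle, so $1+\delta G=(1+o(1))J_{\delta g}$. Substituting Eq. (9) into Eq. (11) yields $g/2+\delta\|R\|^2\le1+o(1)$. This proves Eq. (10).

**Step 3: A sharp minimum.** Put $g_0=g(h_0)$. By continuity, choose $h_1\le h_0$ with $g_1:=g(h_1)=\min(g_0,1)$. If $g_0>0$, Eq. (10) gives
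$$\frac{g_0^2+g_1^2}{2(g_0+g_1)}\le\frac56+o(1).\tag{12}$$

Form $P=\lfloor N/2\rfloor$ pairs of clients. Any remaining client has zero Hessian. Choose unit vectors $u_1,\dots,u_P\in\mathbb R^P$ with Gram matrix $\Omega=(1-p)I+p\mathbf 1\mathbf 1^\top$, where $p\in(0,1)$ is fixed by
$$\gamma_1:=1+(P-1)p=\frac1{2\varepsilon}.$$
This is possible because $1<\gamma_1\le\sqrt N/2<P$. The matrix $\Omega$ has top eigenvalue $\gamma_1$, and its other eigenvalues equal $\gamma_0=1-p$.

Give the clients of pair $j$ the Hessians $h_0u_ju_j^\top$ and $h_1u_ju_j^\top$. Then
$$\lambda=\frac{(h_0+h_1)\gamma_1}N\ge\frac{\lambda_-}{50\varepsilon}.$$
It remains to show that this minimum is stable.

**Step 4: The mean dynamics.** Let $X_j=(\langle u_j,x_k\rangle)_{k\le n}\in\mathbb R^n$. These vectors determine the state. For a client $i$ of pair $j$ with curvature $h$, define the output $y_i=\phi(h)^\top X_j/S$. One round maps
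$$X_j\longmapsto AX_j-b\sum_{j'}\Omega_{jj'}\sum_{i\in\text{pair }j'}(qy_i+\xi_i),\qquad \xi_i=(\mathbf 1[i\in\mathcal S]-q)y_i.$$

In an eigendirection of $\Omega$ with eigenvalue $\gamma$, the mean dynamics have characteristic polynomial $\det(zI-A)\,D_\gamma(z)$, where
$$D_\gamma=1+q\gamma(G_{h_0}+G_{h_1})=J_\alpha+q\gamma(R_{h_0}+R_{h_1}),\qquad \alpha=q\gamma(g_0+g_1).$$
For both eigenvalues, $\alpha m=O(\varepsilon)$. By Eqs. (8) and (10), for $|z|\ge1$ and $z\ne1$,
$$\Big|\frac{D_\gamma}{J_\alpha}-1\Big|\le(1+o(1))\frac{\gamma\varepsilon}{\sqrt6}.\tag{13}$$
The right side is $o(1)$ for $\gamma_0$ and at most $1/4$ for $\gamma_1$. Thus the mean dynamics have no eigenvalue $z\ne1$ with $|z|\ge1$.

If $g_0>0$, then $(z-1)D_\gamma(z)$ equals $\alpha>0$ at $z=1$, so $1$ is not an eigenvalue either.

If $g_0=0$, the condition on $b$ in Assumption 3 forces $\phi(h_0)$ and $\phi(h_1)$ to annihilate the right eigenvector of $A$ for the eigenvalue $1$. In each direction, this eigenvalue then stays simple and is invisible in the outputs.

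In both cases, the mean dynamics satisfy the hypotheses of Lemma 1(a).

**Step 5: The sampling noise.** The sampling indicators have covariance
$$q\,\frac{N-S}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\preceq qI.$$
So the conditional covariance of $\xi$ is at most $q\operatorname{diag}(y_i^2)$.

A unit impulse at any pair has squared weight $1/P$ on the top eigenvector of $\Omega$. The total output energy it produces is therefore $(1-1/P)W(\gamma_0)+W(\gamma_1)/P$, where
$$W(\gamma)=\gamma^2\big(\|G_{h_0}/D_\gamma\|^2+\|G_{h_1}/D_\gamma\|^2\big).$$
Hence we may take $\vartheta=qW(\gamma_0)+qW(\gamma_1)/P$ in Lemma 1(a). Equations (9), (10), (12) and (13) give
$$qW(\gamma_0)\le\frac56+\frac1{12}+o(1),\qquad qW(\gamma_1)\le(1+o(1))\frac{16}9\Big(\frac{5\gamma_1}6+\frac{\gamma_1^2}{12}\Big).$$
Since $\gamma_1^2/P\le1/2+o(1)$ and $\gamma_1/P=o(1)$,
$$\vartheta\le\frac{11}{12}+\frac2{27}+o(1)=\frac{107}{108}+o(1)<1.$$
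The minimum is stable, and therefore $\Gamma\ge1/(50\varepsilon)$. ∎

### A.5. Proof of Proposition 1

Let the sampled client upload $\Delta=\epsilon H_iw+H_i^{1/2}v$. The server replaces $(w,v)$ by $(w-\Delta,\Delta)$. This rule has memory $1$. We choose $\epsilon>0$ small in terms of $N$ and $\zeta$.

Commuting Hessians split into scalar problems, so it suffices to treat curvatures $h_i$ with mean $\lambda$. Put $a=\epsilon\lambda$ and $t=\frac1N\sum_i\sqrt{h_i}\le\sqrt\lambda$. The case $\lambda=0$ is trivially stable.

Suppose $0<\lambda\le1-\zeta$. Write $\Delta=aw+tv+\xi$. The conditional variance of $\xi$ is at most
$$\|y\|^2:=(1+\zeta)(\lambda-t^2)v^2+(1+1/\zeta)Na^2w^2,$$
which defines an output $y$ with two coordinates. The transfer functions from $\xi$ to $v$ and $w$ are $(z-1)/D$ and $-z/D$, where $D=z^2-(1-a+t)z+t$ has both roots in the open disc. By Eq. (5), the output energy of a unit impulse is
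$$(1+\zeta)\frac{\lambda-t^2}{1-t^2}+O_{N,\zeta}(\epsilon)\le1-\zeta^2+O_{N,\zeta}(\epsilon)<1.$$
Lemma 1(a) gives stability.

Now suppose $\lambda\ge1+\zeta$. The one-round matrix $M$ has determinant $\sqrt{h_i}$ when client $i$ is sampled. The squared norm of a $2\times2$ matrix is at least its absolute determinant. Stability would therefore force $t\le1$, and hence $h_i\le N^2$ for all $i$.

At $\epsilon=0$ the matrices are triangular, and $\mathbb E[M\otimes M]$ has the eigenvalue $\lambda\ge1+\zeta$. By compactness, its spectral radius exceeds $1$ for all small $\epsilon$, uniformly over these $h_i$. The minimum is therefore unstable. ∎

### A.6. Proof of Theorem 4

Stability keeps the mean iterate bounded, so
$$0\preceq\frac1N\sum_i\phi(H_i)\preceq2I.$$
Let $\pi$ be the average of the spectral measures of the $H_i$ at a unit top eigenvector of $\bar H$. Then $\pi$ has mean $\lambda$, and $0\le\int\phi\,d\pi\le2$.

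**(a)** Jensen's inequality gives $(1-\eta_l\lambda/s)^K\le1$, so $\lambda\le2s/\eta_l$. Identical clients with curvature $2s/\eta_l$ attain this value. For larger $h$ we have $\phi(h)<0$, so Eq. (7) gives $\lambda_-\le2s/(N\eta_l)$.

**(b)** If $\phi(h)\le2$, identical clients with curvature $h$ are stable. If $2<\phi(h)\le2N$, choose equiangular unit vectors $u_i$ whose Gram matrix has top eigenvalue $2N/\phi(h)$. Then $H_i=hu_iu_i^\top$ is stable and has $\lambda=2h/\phi(h)$. This proves the lower bound.

For the upper bound, note that $\phi$ is increasing and nonnegative. So $\pi$ is supported on $[0,\phi^{-1}(2N)]$. Let $h_\circ$ minimize the polynomial $\phi(h)/h$ on this interval. This polynomial decreases near zero, so $h_\circ>0$.

If $\phi(h_\circ)\ge2$, integrating $\phi(h)\ge h\phi(h_\circ)/h_\circ$ gives $\lambda\le2h_\circ/\phi(h_\circ)$.

Otherwise $h_\circ$ is an interior point. Then $\phi'(h_\circ)=\phi(h_\circ)/h_\circ$ and $\phi''(h_\circ)\ge0$, so $h_\circ$ lies in the region $h\ge s/\eta_l$ where $\phi$ is convex. Replacing $\phi$ on $[0,h_\circ]$ by its chord gives an increasing convex minorant. Jensen's inequality then yields $\lambda\le\phi^{-1}(2)$.

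**(c)** At a stable minimum, the self-adjoint operator $\mathcal L$ has bounded powers. Hence $\mathbb E(u^\top Mu)^2\le1$ for every unit vector $u$. With $a_i=u^\top\phi(H_i)u$, this reads
$$(1-\bar a)^2+\frac\beta N\sum_i(a_i-\bar a)^2\le1.\tag{14}$$
For each $j$, the second term is at least $\beta(a_j-\bar a)^2/(N-1)$. Cauchy–Schwarz therefore gives $a_j\le s_*$. If $s>s_*$, every eigenvalue $h$ of every $H_j$ satisfies
$$0<1-s_*/s\le(1-\eta_lh/s)^K\le e^{-K\eta_lh/s}.$$
This proves the upper bound.

In dimension one, Eq. (14) is also sufficient for stability. It holds with equality at
$$a_1=s_*,\qquad a_2=\dots=a_N=1-\frac{1/\beta-1}{s_*-1}.$$
The latter value lies in $[0,1]$ because $1\le1/\beta\le N-1$. Eq. (14) also holds when all $a_i=1$. By convexity, for any $s\in[1,s_*]$ it has a solution with $a_1=s$ and all other $a_i\in[0,1]$. These are values of $\phi$, and $\phi(s/\eta_l)=s$. Thus $\lambda_+\ge s/(N\eta_l)$.

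For the last claim, take $h=s/\eta_l$. If $s\le2$, identical clients with curvature $h$ are stable. If $s>2$, Lemma 2 applies with $\tau\le1/2$ and gives $\lambda_+\ge h/s=1/\eta_l$. ∎

### A.7. Proof of Proposition 2

Both perturbations have length at most $\rho$. Normalized FedGF therefore satisfies $w^{r+1}=M_rw^r+e^r$, where $e^r$ is uniformly bounded and $M_r$ is independent of $w^r$. Let $\varrho$ be the spectral radius of $\mathcal L$.

If $\varrho<1$, then $Y=\sum_{k\ge0}\mathcal L^k(I)\succ0$ satisfies $\mathcal L(Y)=Y-I$. So each round contracts $(\mathbb E\,w^\top Yw)^{1/2}$ by a fixed factor, up to a bounded additive term.

If $\varrho>1$, the Perron–Frobenius theorem for positive maps gives a nonzero $Y\succeq0$ with $\mathcal L(Y)=\varrho Y$. Each round then multiplies $(\mathbb E\,w^\top Yw)^{1/2}$ by $\sqrt\varrho$, up to a bounded additive term. This quantity diverges when its initial value is large enough. ∎
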